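# Lower and upper bounds for precedence-constrained scheduling parameterized by width and lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Bevern et al. (DOOR 2016) solve Resource-Constrained Project Scheduling in $(4\lambda+2)^w\cdot\mathrm{poly}(n)$ time, where $w$ is the width of the precedence order and the lag $\lambda$ bounds the delay of each job beyond its earliest possible start. We ask how far the base $4\lambda+2$ can be lowered for fixed $\lambda\ge1$. No base below $\lambda+2$ is possible unless exhaustive search for CNF-SAT with unbounded clause length can be beaten exponentially. We give algorithms that match this bound exactly for $\lambda\in\{1,2\}$ and up to a factor $1+o(1)$ for $\lambda\to\infty$. On identical machines, the best base is at most $\lambda+2$ and, under the Primal Pathwidth SETH, at least $\lambda+1$. We also show that P2|chains|$C_{\max}$ is XNLP-hard parameterized by the number of chains, even with unary processing times.

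## 1 Introduction

This paper is about the best possible running time for the following problem when the precedence order is narrow and no job is delayed much.

**Problem 1.1 (Resource-constrained project scheduling, RCPSP).**

*Input:* Jobs $J$ with positive integer processing times $p_j$, a partial order $\preceq$ on $J$, resources $\rho$ with integer capacities $R_\rho$, and integer demands $0\le r_{j\rho}\le R_\rho$.

*Find:* Starting times $s_j\in\mathbb N$ minimizing the makespan $\max_j(s_j+p_j)$ such that

1. $s_i+p_i\le s_j$ whenever $i\prec j$, and
2. for all $t$ and $\rho$, the jobs with $s_j\le t<s_j+p_j$ together demand at most $R_\rho$ units of $\rho$.

One resource of capacity $m$ with unit demands gives P|prec|$C_{\max}$, scheduling on $m$ identical machines. The *earliest starting time* of a job $j$ is $\sigma_j:=\max(\{0\}\cup\{\sigma_i+p_i\mid i\prec j\})$, and the *lag* of a schedule is $\max_j(s_j-\sigma_j)$. We write $w$ for the width of $\preceq$ and $n$ for the input size.

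Refining an algorithm of Servakh [16], van Bevern et al. [1] solve RCPSP in $(2\lambda+1)^w2^w\cdot\mathrm{poly}(n)$ time if some optimal schedule has lag at most $\lambda$. Fix $\lambda\geq1$. We call a base $c\ge1$ *achievable* if a deterministic $c^w\cdot\mathrm{poly}(n)$-time algorithm finds a shortest feasible schedule among those of lag at most $\lambda$, or reports that there is none. Let $\mathrm{base}(\lambda)$ be the infimum of the achievable bases for RCPSP. We know of no earlier improvement on $4\lambda+2$ and of no earlier lower bound on the base for fixed $\lambda$.

**Lower bounds.** We prove the following. The hypotheses are defined at the end of this section.

1. P2|chains|$C_{\max}$ with unary processing times is XNLP-hard parameterized by $w$.
2. Under pw-SETH, no base below $\lambda+1$ is achievable for P|prec,$p_j{=}1$|$C_{\max}$, even if $w\le m+1$.
3. Under the CNF hypothesis, no base below $\lambda+2$ is achievable for RCPSP, even for disjoint chains of unit jobs.

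Result (1) excludes running time $f(w)\cdot\mathrm{poly}(\lambda,n)$ already for two machines and disjoint chains, unless FPT = W[1]. This case was known to be strongly NP-hard [7], and weakly NP-hard for three chains [1]. The known W[2]- and XNLP-hardness proofs for identical machines [1, 4, 5, 6] use orders that are not disjoint chains.

Those proofs also let the lag grow with the input. Results (2) and (3) hold for each fixed lag. In (2), the machines are just one short of the trivial case $w\le m$.

Result (3) is the main lower bound. It exceeds the number $(\lambda+1)^w$ of states that a schedule can be in at a given time. The reason is that the resources can see a chain run any of $\lambda+1$ jobs, and can also see it run none.

**Matching algorithms.** Call an instance *$\lambda$-graded* if, for each job $j$ and each immediate predecessor $i$ of $j$, the *slack* $\sigma_j-\sigma_i-p_i$ is zero or at least $\lambda$. Every instance is 1-graded. We obtain the following bounds on the base.

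| Instances | Lower bound | Hypothesis | Achievable |
|---|---|---|---|
| all, $\lambda=1$ | $3$ | CNF | $3$ (previously $6$) |
| all, $\lambda=2$ | $4$ | CNF | $4$ (previously $10$) |
| all | $\lambda+2$ | CNF | $\lambda+1+\lceil\lambda/2\rceil$ and $\lambda+o(\lambda)$ |
| one resource | $\lambda+1$ | pw-SETH | $\lambda+2$ |
| one resource, $\lambda$-graded | $\lambda+1$ | pw-SETH | $\lambda+1$ |

The natural dynamic program has up to $(2\lambda+1)^w$ transitions per time step. For $\lambda\ge2$, our algorithms are faster than listing them. With many resources, we achieve this by evaluating a time step as a Kronecker product of small tensors. Björklund and Kaski [3] use such products for Set Cover, and Nederlof et al. [14] speed up the time steps of unit-job scheduling by subset convolution.

Some hypothesis is unavoidable: we show that $\mathrm{base}(\lambda)=\lambda+o(\lambda)$ holds *if and only if* pw-SETH does.

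**Preliminaries.** Logarithms are binary and $D:=\{0,\dots,\lambda\}$. Except in Section 2.1, $\lambda$ is a constant, and polynomials may depend on it. For XNLP we refer to [5]; XNLP-hardness implies W[$t$]-hardness for every $t$.

The *CNF hypothesis* says that, for no $\gamma<1$, satisfiability of CNF formulas $\varphi$ with $N$ variables and arbitrarily long clauses is decidable in $2^{\gamma N}\mathrm{poly}(|\varphi|)$ time. Let $\kappa$ be the infimum of all $\gamma\geq0$ such that 3-SAT is solvable in $2^{\gamma p}$ times polynomial time, given a path decomposition of width $p$ of the primal graph. Lampis's *Primal Pathwidth SETH (pw-SETH)* [11] says that $\kappa=1$. It follows from the CNF hypothesis, since splitting long clauses gives a 3-CNF of pathwidth $N+O(1)$.

We use neither ETH nor bounded-width SETH, whose refutation was announced in 2026. The CNF hypothesis is not known to be affected [10].

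Each reduction for (2) and (3) outputs a bound $C$ such that *every* feasible schedule of makespan at most $C$ has lag at most $\lambda$. Hence these lower bounds also apply to algorithms that are only required to find an optimal schedule when one of lag at most $\lambda$ exists: run the algorithm with a time limit and check its output.

## 2 Parallel identical machines

Section 2.1 proves result (1) and Section 2.2 proves result (2).

### 2.1 XNLP-hardness for two machines and few chains

**Theorem 2.1.** P2|chains|$C_{\max}$ with processing times given in unary is XNLP-hard parameterized by the number of chains.

*Proof.* Binary Shuffle Product asks whether a binary word $v$ is an interleaving of $k$ given words. It is XNLP-complete for the parameter $k$ [6, Theorem 2]. As in [1], a floor creates one time slot for each letter of $v$. Our floor is a single chain, and divisibility forces it to alternate between the machines.

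Use the alphabet $\{2,3\}$. We may assume that each letter occurs in $v$ as often as in the $k$ words together. Let $N:=|v|\geq1$, $\eta:=N+1$, and $U:=\eta^2$. In logarithmic space, create $k+3$ chains:

- for each of the $k$ words, a chain with one *worker* of length $Uc$ for each successive letter $c$;
- a chain of $N$ *fillers* of length $U$;
- a *floor* $a_1\prec b_1\prec\dots\prec a_N\prec b_N$, where $a_x$ has length $Uv[x]-\eta+1$ and $b_x$ has length $U-\eta$;
- one job $e$ of length $N$.

Let $C:=U(N+\sum_xv[x])-N\eta+N$. The total length of all jobs is $2C$, and that of the floor is $C-N\eta$. We show that $v$ is an interleaving if and only if makespan $C$ is possible.

($\Rightarrow$) Let $\tau_x:=\sum_{i<x}(Uv[i]+U-\eta)$. Starting at time $\tau_x$, machine 1 runs the worker matched to position $x$ of $v$ and then $b_x$. It runs $e$ last. Starting at time $\tau_x+x-1$, machine 2 runs $a_x$ and then the $x$th filler. Job $a_x$ starts no earlier than $\tau_x$, when $b_{x-1}$ ends. It ends at $\tau_x+Uv[x]-\eta+x$, before $b_x$ starts. Both machines finish at time $C$.

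($\Leftarrow$) Both machines have load exactly $C$. Let machine 2 be the one not running $e$, and let it run $\alpha$ of the jobs $a_x$ and $\beta$ of the jobs $b_x$. Comparing its load with $C$ modulo $\eta$ gives $\alpha=N$. Comparing modulo $U$ then gives $\beta=0$.

In $[0,C)$, there are only $N\eta<U$ time units in which no floor job runs. So every interval free of floor jobs on machine 2 is shorter than $2U$. On machine 1, the interval after $b_N$ is shorter than $U$, and the floor-free interval just before $b_x$ is shorter than $U(v[x]+1)$.

Thus only these last $N$ intervals can contain workers, and the $x$th contains at most one, of length at most $Uv[x]$. Since the letter counts agree, it contains a worker of length exactly $Uv[x]$. This yields an interleaving. ∎

### 2.2 No base below $\lambda+1$

**Theorem 2.2.** Let $\lambda\ge1$. If base $c$ is achievable for $\lambda$-graded instances of P|prec,$p_j{=}1$|$C_{\max}$ with $w\le m+1$, then $c\ge(\lambda+1)^\kappa$. In particular, pw-SETH implies $c\ge\lambda+1$.

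Storing values as delays, testing them with extra jobs, and repeating the tests are ideas of Bodlaender and Fellows [4]; see also [1, 5]. Encoding Boolean variables in blocks follows [11, 12].

Fix a large integer $g$. Let $W\subseteq D^g$ be a largest set of vectors with the same coordinate sum, so that $|W|\ge(\lambda+1)^g/(g\lambda+1)$. Put $b:=\lfloor\log|W|\rfloor$ and fix a surjective *decoding* $W\to\{0,1\}^b$. Note that $b/g\to\log(\lambda+1)$ as $g\to\infty$.

**Lemma 2.3.** A 3-CNF with a path decomposition of width $p$ can be turned in polynomial time into an equisatisfiable list of constraints $K_0,\dots,K_{M-1}$, each on exactly three variables with domain $\{0,1\}^b$, such that:

- each variable is *alive* on an interval of indices that includes those of all its constraints, and
- at each index, exactly $q+1$ variables are alive, where $q:=\max\{2,\lceil(p+1)/b\rceil\}$.

*Proof.* Take $q$ blocks of $b$ cells. By interval coloring, assign a cell to each Boolean variable so that variables sharing a bag get different cells. Each block is represented by a current variable with domain $\{0,1\}^b$.

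Scan the bags from left to right. For each Boolean variable entering a bag, replace the variable of its block by a fresh one. Append the constraint that the old and the fresh variable agree on the other $b-1$ cells. Then, for each clause contained in the bag, append the corresponding constraint on at most three current variables.

A cell keeps its value as long as its Boolean variable remains in the bags, so satisfiability is preserved. At each index, $q$ or $q+1$ variables are alive. Pad with dummy variables that are alive at one index only, and extend each constraint trivially to three alive variables. ∎

**Construction 2.4.** Let
$$H:=g(q+1),\quad m:=H+3g+1,\quad L:=(\lambda+1)^{3g+1},\quad T:=(H\lambda+2)L+\lambda+1,$$
and $C:=MT+1$. *Phase* $i$ consists of the times $iT,\dots,(i+1)T-1$. Its *core* consists of the times $iT+1,\dots,(i+1)T-\lambda-1$.

A *lane* is a sequence of consecutively numbered *levels*, each preceding the next. A level is one unit job or, if it is *doubled*, two incomparable unit jobs.

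1. Create a *floor* lane with levels $0,\dots,MT$.
2. For a variable alive from index $i$ to index $i'$, create $g$ *variable lanes* with levels $iT+1,\dots,(i'+1)T-\lambda-1$. They are alive in phases $i,\dots,i'$.
3. For each phase $i$ and each variable lane alive in it, let level $iT+1$ of the lane succeed floor level $iT$. Let its level $(i+1)T-\lambda-1$ precede floor level $(i+1)T$.
4. Number the lanes of the three variables of $K_i$ from $1$ to $3g$. Call $\mathbf a\in D^{3g}$ *forbidden* unless it lies in $W^3$ and decodes to values satisfying $K_i$. Cut the core of phase $i$ into $H\lambda+2$ *rounds* of $L$ consecutive times. Cut each round into *windows* of $\lambda+1$ consecutive times, one for each $\mathbf a\in D^{3g}$.
5. For each window of a forbidden $\mathbf a$, with last time $t$, double floor level $t$. For $\ell=1,\dots,3g$, also double level $t-a_\ell$ of lane $\ell$.

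For fixed $g$, this takes polynomial time.

**Observation 2.5.** The instance is $\lambda$-graded and has width at most $m+1$. In every feasible schedule of makespan at most $C$, floor level $t$ runs at time $t$ and the lag is at most $\lambda$.

*Proof.* Level numbers increase along all relations, and each job of level $\tau>0$ has a predecessor of level $\tau-1$. So the earliest starting time of a job is its level, and all generating relations have slack $0$ or $\lambda$. The floor has $C$ levels, which fixes its starting times. By step 3, the last level of a variable lane is delayed by at most $\lambda$, and hence so is each earlier level.

Now consider an antichain. Jobs of variable lanes with disjoint lifetimes are comparable via the floor. So the variable lanes meeting the antichain are alive in a common phase, and there are at most $H$ of them. Doubled levels from different phases are also comparable via the floor, so at most $3g$ of these lanes contribute two jobs. The floor contributes at most two. The total is at most $H+3g+2=m+1$. ∎

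**Lemma 2.6.** The constraints are satisfiable if and only if there is a feasible schedule of makespan at most $C$.

*Proof.* ($\Rightarrow$) For each variable, pick $\mathbf d\in W$ decoding to its value, and run each level $\tau$ of its $\ell$th lane at time $\tau+d_\ell$. Run the floor without delay. This respects all precedence constraints.

During phase $i$, only the floor and the $H$ lanes alive in that phase run, and only doubled levels of that phase occur. So more than $m$ jobs run at a time $t$ only if the floor and all $3g$ lanes of $K_i$ run doubled levels. Then $t$ ends a window of a forbidden vector $\mathbf a$. Within this window, the only doubled level of lane $\ell$ is $t-a_\ell$. Hence $\mathbf a$ is the vector of delays of these lanes. But that vector is not forbidden.

($\Leftarrow$) For a variable lane, let $\tau+\delta(\tau)$ be the latest starting time of a job of level $\tau$. The function $\delta$ is nondecreasing with values in $D$. So there are at most $\lambda$ *jumps*, that is, levels $\tau$ with $\delta(\tau)>\delta(\tau-1)$.

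Thus, in each phase $i$, some round other than the first contains no jump of any of the $H$ alive lanes. On this round, each of these lanes has a constant value $\delta=d$. All jobs of each level $\tau$ in the round start exactly at $\tau+d$, because a job of level $\tau-1$ starts at $\tau-1+d$.

Let $\mathbf a\in D^{3g}$ list these values for the lanes of $K_i$, and let $t$ end the window of $\mathbf a$ in this round. All $H$ lanes run at time $t$. If $\mathbf a$ were forbidden, then $3g$ of them and the floor would run two jobs each, giving $m+1$ jobs. So $\mathbf a$ lies in $W^3$ and satisfies $K_i$.

Finally, suppose that a variable occurs in two constraints. Its vector in the earlier phase is coordinatewise at most its vector in the later phase. Both lie in $W$ and so have the same sum. They are therefore equal, and we obtain one assignment satisfying all constraints. ∎

*Proof of Theorem 2.2.* The instance has width at most $(g/b)p+O(1)$ for fixed $g$. Hence $\kappa\le(g/b)\log c$. Letting $g\to\infty$ gives $\kappa\log(\lambda+1)\le\log c$. ∎

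## 3 Resource-constrained project scheduling

Many resources raise the lower bound by one.

**Theorem 3.1.** Let $\lambda\ge1$. Under the CNF hypothesis, no base $c<\lambda+2$ is achievable for RCPSP, even for disjoint chains of unit jobs.

The following bounds are unconditional. They show that Theorem 3.1 is exact for $\lambda\le2$ and asymptotically exact for large $\lambda$. They also show that the bound $\lambda+1$ of Theorem 2.2 is exact on $\lambda$-graded instances.

**Theorem 3.2.** The following bases are achievable for RCPSP with arbitrary processing times:

1. $\lambda+1+\lceil\lambda/2\rceil$, for every $\lambda\ge1$;
2. $(1+\varepsilon)\lambda$, for every $\varepsilon>0$ and all $\lambda\geq\lambda_0(\varepsilon)$;
3. $\lambda+2$ if there is only one resource, and $\lambda+1$ if the instance is moreover $\lambda$-graded.

Section 3.1 proves Theorem 3.1. Section 3.2 sets up a dynamic program, and Section 3.3 accelerates it to prove Theorem 3.2. Section 3.4 shows the equivalence with pw-SETH.

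### 3.1 No base below $\lambda+2$

Let $\Sigma:=D\cup\{\bot\}$. Consider a chain $j_0\prec\dots\prec j_\lambda$ of unit jobs. To each symbol in $\Sigma$ we associate a way of running the chain:

- *Pattern $d\in D$* starts each $j_i$ at time $i+d$. At time $\lambda$, it runs $j_{\lambda-d}$.
- *Pattern $\bot$* starts $j_i$ at time $i$ for $i<\lambda$, and $j_\lambda$ at time $\lambda+1$. At time $\lambda$, it runs nothing.

Every pattern finishes by time $C:=2\lambda+1$.

Fix a large multiple $g$ of $\lambda+2$. Let $V\subseteq\Sigma^g$ consist of the words with exactly $g/(\lambda+2)$ symbols $\bot$. Let $W\subseteq V$ consist of those in which all symbols occur equally often. Since $|W|$ is the largest multinomial coefficient,
$$|W|\ge(\lambda+2)^g/(g+1)^{\lambda+2}.$$
Put $b:=\lfloor\log|W|\rfloor$, so that $b/g\to\log(\lambda+2)$. Fix a decoding $V\to\{0,1\}^b$ that is already surjective on $W$.

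If $g$ chains follow the patterns of a word in $W$, then the number $m_t$ of their jobs running at time $t$ does not depend on the word. We have
$$\sum_{t=0}^{2\lambda}m_t=g(\lambda+1)\qquad\text{and}\qquad m_\lambda=g-\frac g{\lambda+2}.$$

**Construction 3.3.** Let $\varphi$ be a CNF with $N$ variables and $M$ nonempty clauses of length at most $k$. Split the variables into $\lceil N/b\rceil$ groups of $b$, padding the last group.

1. Create a *clock* chain $q_0\prec\dots\prec q_{2\lambda}$ of unit jobs.
2. For each group $i$, create $g$ chains of $\lambda+1$ unit jobs. For $\mathbf a\in V$, let $J_i(\mathbf a)$ be the set of their jobs that run at time $\lambda$ under the patterns $\mathbf a$.
3. For each group, create a resource of capacity $g$. Each job of the group demands one unit, and $q_t$ demands $g-m_t$ units.
4. Consider each clause, together with each choice of words $\mathbf a_i\in V$ for the groups $i$ that it meets. If their decodings falsify the clause, let $S:=\{q_\lambda\}\cup\bigcup_iJ_i(\mathbf a_i)$. Create a resource of capacity $|S|-1$, of which each job in $S$ demands one unit.

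All other demands are zero. The width is $g\lceil N/b\rceil+1$, and step 4 creates at most $M(\lambda+2)^{gk}$ resources. Every feasible schedule of makespan at most $C$ has lag at most $\lambda$, because each chain has at least $\lambda+1$ jobs.

**Lemma 3.4.** The formula $\varphi$ is satisfiable if and only if there is a feasible schedule of makespan at most $C$.

*Proof.* ($\Rightarrow$) Run $q_t$ at time $t$. Let each group follow a word in $W$ that decodes to its part of a satisfying assignment. This respects the resources of step 3.

A resource of step 4 is overloaded only if its whole set $S$ runs at once, necessarily at time $\lambda$. For each $i$, the sets $J_i(\mathbf a)$ with $\mathbf a\in V$ are distinct and have equal size, so none contains another. The words defining $S$ would therefore be the chosen words. But these falsify no clause.

($\Leftarrow$) Job $q_t$ must run at time $t$. So each group runs at most $m_t$ jobs at time $t$. Since it has $\sum_tm_t$ jobs, equality holds for all $t$. In particular, the jobs of group $i$ running at time $\lambda$ form a set $J_i(\mathbf a_i)$ with $\mathbf a_i\in V$. By step 4, the decodings of these words satisfy every clause. ∎

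The construction has polynomial size if $k=O(\log M)$. Schuler's clause shortening [15] reduces the general case to this one.

*Proof of Theorem 3.1.* Suppose that $c<\lambda+2$ is achievable. Choose $g$ so that $\gamma:=\max\{1/2,(g/b)\log c\}<1$. Take a CNF with $N$ variables and $M$ clauses, none of which repeats a variable. Let $k:=2\lceil\log(M+1)\rceil+2$.

While some clause has more than $k$ literals, choose $k$ of them and branch. Either replace the clause by the disjunction of these literals, or set all of them to false. The formula is satisfiable if and only if the formula at some leaf is.

Each root-to-leaf path has at most $M$ branches of the first kind. So at most $(M+1)^i$ leaves are reached by exactly $i$ branches of the second kind. Such a leaf has $N-ik$ variables and clauses of length at most $k$. Discard it if it contains an empty clause. Otherwise, Lemma 3.4 decides it in $2^{\gamma(N-ik)}\mathrm{poly}(N+M)$ time. Since $2^{\gamma k}\ge2(M+1)$, the total time is at most
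$$\sum_{i\ge0}(M+1)^i\,2^{\gamma(N-ik)}\,\mathrm{poly}(N+M)\le2^{\gamma N+1}\,\mathrm{poly}(N+M).$$
This contradicts the CNF hypothesis. ∎

### 3.2 States and steps

As in [1, 16], partition $J$ into $w$ chains in polynomial time [8] and record the progress on each. Our states are a variant of the corridor of [1]. We use a variant because a path in that corridor can have lag above $\lambda$, as three independent unit jobs on one machine show for $\lambda=1$.

Regard job $j$ as $p_j$ unit *pieces* with *nominal times* $\sigma_j,\dots,\sigma_j+p_j-1$. Nominal times strictly increase along each chain.

**Definition 3.5 (state, step).** A *state* at time $t$ is a vector $\mathbf x\in D^w$. It says that the pieces done on chain $\ell$ are those of nominal time less than $t-x_\ell$. The state is *reduced* if, for each $\ell$, either $x_\ell=0$ or chain $\ell$ has a piece of nominal time $t-x_\ell$. Decreasing coordinates until a state is reduced does not change which pieces are done.

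For $d\in D$, put $\mu_\ell(d):=1$ if $d<\lambda$ and $t-d=\sigma_j$ for some job $j$ on chain $\ell$. Otherwise put $\mu_\ell(d):=0$. A *step* $\mathbf z\in\Sigma^w$ leads from a reduced state $\mathbf x$ at time $t$ to a state $\mathbf y$ at time $t+1$ if each chain $\ell$ does one of the following.

- It *advances*: $z_\ell=y_\ell=x_\ell$, and it processes its piece of nominal time $t-x_\ell$ if there is one.
- It *waits*: $z_\ell=\bot$, $y_\ell=x_\ell+1$, and $\mu_\ell(x_\ell)=1$.

The set $J(\mathbf z)$ of jobs processed depends only on $t$ and $\mathbf z$. The step is *valid* if

- (S1) $J(\mathbf z)$ respects all capacities, and
- (S2) all predecessors of jobs in $J(\mathbf z)$ are complete in $\mathbf x$.

A *run* starts from $\mathbf 0$ at time $0$ and repeatedly takes a valid step and reduces the result.

**Lemma 3.6.** The feasible schedules of lag at most $\lambda$ and makespan at most $C$ are exactly those described by runs of $C$ steps that complete all jobs.

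*Proof.* Follow such a schedule through time, and let the reduced state $\mathbf x$ describe the pieces done before time $t$. If chain $\ell$ has no piece of nominal time $t-x_\ell$, then $x_\ell=0$, the chain cannot run at time $t$, and we let it advance. Otherwise that piece is the next one on the chain. If the schedule processes it at time $t$, the chain advances. If not, the piece begins a job, since there is no preemption, and $x_\ell<\lambda$ by the lag bound. So the chain may wait. The step is valid because the schedule is feasible.

Conversely, a run processes each piece at most $\lambda$ time units after its nominal time. After a piece that is not the last of its job, the coordinate is already reduced and the chain may not wait. So no job is interrupted, and (S1) and (S2) give feasibility. ∎

Let $C_0:=\max_j(\sigma_j+p_j)$. Any feasible schedule of lag at most $\lambda$ has makespan in $[C_0,C_0+\lambda]$. Call a time *relevant* if it lies in this interval or in some interval $[\sigma_j,\sigma_j+\lambda]$. There are at most $(|J|+1)(\lambda+1)$ relevant times.

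At other times, no chain may wait and no job starts. Running jobs simply continue, which is always valid. So we can jump to the next relevant time in polynomial time per state, treating each chain separately.

It therefore suffices to solve the following task at each relevant time: given the indicator function $f$ of the reduced states reached by runs, find all results of valid steps from them. A shortest schedule is then recovered by scanning the tables backwards, since $\mathbf x$ and $\mathbf y$ determine $\mathbf z$.

We express this task as a sum. Let $A_\ell(x,y,z):=1$ if $x=y=z$, or if $z=\bot$, $y=x+1$, and $\mu_\ell(x)=1$. Let $\psi(\mathbf z):=1$ if $J(\mathbf z)$ is an antichain satisfying (S1). All other values of $A_\ell$ and $\psi$ are zero. Put
$$h(\mathbf y):=\sum_{\mathbf x\in D^w}\ \sum_{\mathbf z\in\Sigma^w}f(\mathbf x)\,\psi(\mathbf z)\prod_{\ell=1}^wA_\ell(x_\ell,y_\ell,z_\ell).\tag{3.1}$$
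Call a state *closed* if all predecessors of every started job are complete in it.

**Lemma 3.7.** A state $\mathbf y$ results from a valid step from a reached state if and only if $\mathbf y$ is closed and $h(\mathbf y)>0$.

*Proof.* By (S2), every state on a run is closed and every valid step processes an antichain. This proves one direction.

Conversely, let $\mathbf y$ be closed and take a nonzero term of (3.1). Let $i\prec j$ with $j\in J(\mathbf z)$. Then $i$ is complete in $\mathbf y$. Also $i\notin J(\mathbf z)$, since $J(\mathbf z)$ is an antichain. So $i$ is complete in $\mathbf x$, and (S2) holds. ∎

### 3.3 Computing a step faster

We first evaluate (3.1) using a border rank decomposition of $A_\ell$. Extracting the exact answer from such a decomposition is due to Bini [2].

*Proof of Theorem 3.2(1).* Fix a chain, drop the index $\ell$, and let $E$ be the set of odd numbers in $D$. With indeterminates $\xi,X_d,Y_d,Z_d,Z_\bot$, consider
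$$\sum_{e\in E}\bigl(X_e+\xi\mu(e-1)X_{e-1}\bigr)\bigl(Y_e+\xi\mu(e)Y_{e+1}\bigr)Z_\bot+\sum_{d\in D}X_dY_d\bigl(\xi Z_d-[d\in E]\,Z_\bot\bigr).$$
The variable $Y_{\lambda+1}$ does not occur, since $\mu(\lambda)=0$. The terms without $\xi$ cancel. Each pair $\{d,d+1\}\subseteq D$ contains exactly one odd number, so the coefficient of $\xi$ is
$$\sum_{d\in D}X_dY_dZ_d+\sum_{d<\lambda}\mu(d)X_dY_{d+1}Z_\bot=\sum_{x,y,z}A(x,y,z)X_xY_yZ_z.$$

The first expression is a sum of $Q:=\lambda+1+\lceil\lambda/2\rceil$ products of three linear forms. Their coefficients give matrices $\alpha_\ell,\beta_\ell,\gamma_\ell$ over $\mathbb Z[\xi]$ with
$$\sum_{k=1}^Q\alpha_\ell(k,x)\beta_\ell(k,y)\gamma_\ell(k,z)\equiv\xi A_\ell(x,y,z)\pmod{\xi^2}.$$
Multiplying over all chains shows that $h(\mathbf y)$ is the coefficient of $\xi^w$ in
$$\sum_{\mathbf k\in\{1,\dots,Q\}^w}\Bigl(\prod_\ell\beta_\ell(k_\ell,y_\ell)\Bigr)\Bigl(\sum_{\mathbf x}f(\mathbf x)\prod_\ell\alpha_\ell(k_\ell,x_\ell)\Bigr)\Bigl(\sum_{\mathbf z}\psi(\mathbf z)\prod_\ell\gamma_\ell(k_\ell,z_\ell)\Bigr).$$

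Each of the three sums applies a Kronecker product of constant-size matrices to a table. Apply it one coordinate at a time, as in Yates's algorithm [18]. Since $Q\ge\lambda+2$, no table has more than $Q^w$ entries. Each entry is a polynomial of degree $O(w)$ with $O(w)$-bit coefficients. So $h$ is computed in $Q^w\mathrm{poly}(n)$ time. ∎

For large $\lambda$, we use the fact that $\psi$ does not see the positions of waiting chains. The same matrix is therefore applied to many vectors. We need the following theorem of Lotti and Romani [13], of which [17] gives a recent quantitative form.

> For every $\eta>0$, there is an integer $k\geq1$ such that an $N\times N$ matrix and an $N\times N^k$ matrix over $\mathbb Q$ can be multiplied with $O(N^{k+1+\eta})$ arithmetic operations.

The algorithm applies a fixed bilinear scheme recursively, so on 0/1 matrices all numbers have $O(\log N)$ bits.

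*Proof of Theorem 3.2(2).* Let $r:=\lambda+1$ and $\varepsilon>0$. It suffices to achieve base $(1+\varepsilon)^4r$ for all large $\lambda$. Choose, in this order:

- $\theta\in(0,1/2)$ whose binary entropy is at most $\log(1+\varepsilon)$;
- an integer $K\ge1/\varepsilon$;
- $\eta>0$ with $(K+1)^\eta\le1+\varepsilon$, and the corresponding $k$.

Let $\lambda$ be so large that $K\le\varepsilon r$ and $r^{\theta/2}\ge(K+1)^k$. We may assume $w\ge2/\theta$, since otherwise $w$ is bounded. Then $v:=\lfloor\theta w\rfloor\ge\theta w/2$, and at most $(1+\varepsilon)^w$ sets of chains have size at most $v$.

A nonzero term of (3.1) is determined by $\mathbf y$ and the set of waiting chains. So there are at most $((1+\varepsilon)r)^w$ such terms with fewer than $v$ waiting chains, and we add them up directly.

Group the other terms by the set $B$ of the $v$ waiting chains with smallest indices, and fix $B$. Write $\mathbf y=(\mathbf y',\mathbf y'')$, where $\mathbf y''$ holds the coordinates in $B$, and split $\mathbf x$ likewise. Then $\mathbf x''=\mathbf y''-\mathbf 1$, and $\mathbf z$ is determined by $\mathbf x'$ and $\mathbf y'$. The contribution of $B$ to $h(\mathbf y)$ is thus the matrix product
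$$\sum_{\mathbf x'}G(\mathbf y',\mathbf x')\,F(\mathbf x',\mathbf y''),$$
where
$$F(\mathbf x',\mathbf y''):=f(\mathbf x',\mathbf y''-\mathbf 1)\prod_{\ell\in B}\mu_\ell(y_\ell-1),\qquad G(\mathbf y',\mathbf x'):=\psi(\mathbf z)\prod_{\ell\notin B}A_\ell(x_\ell,y_\ell,z_\ell).$$
Here $F$ is taken to be zero if $\mathbf y''$ has a zero coordinate. Likewise, $G$ is zero unless $\mathbf y'-\mathbf x'\in\{0,1\}^{w-v}$ and $B$ consists of the first $v$ waiting chains of $\mathbf z$.

Partition the row indices $D^{w-v}$ of $G$ into $\lceil r/K\rceil^{w-v}$ boxes with at most $K$ values per coordinate. The rows in one box have their nonzero entries in at most $N:=(K+1)^{w-v}$ columns. Hence each box requires one product of an $N\times N$ matrix with an $N\times r^v$ matrix.

Since $r^v\ge(K+1)^{kw}\ge N^k$, this product splits into at most $2r^v/N^k$ products of the shape in the Lotti–Romani theorem. It therefore takes $r^vN^{1+\eta}\mathrm{poly}(n)$ time, including writing down the matrices. Up to a polynomial factor, the time for $B$ is
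$$r^v\bigl(\lceil r/K\rceil(K+1)^{1+\eta}\bigr)^{w-v}\le\bigl((1+\varepsilon)^3r\bigr)^w,$$
because $\lceil r/K\rceil(K+1)\le(r+K)(1+1/K)\le(1+\varepsilon)^2r$. There are at most $(1+\varepsilon)^w$ choices of $B$. ∎

With one resource, no algebra is needed.

*Proof of Theorem 3.2(3).* We split the step at time $t$ into polynomially many stages. Each stage modifies a vector $\mathbf u$ by rules that depend only on $\mathbf u$. Initially, $\mathbf u$ is a reached state $\mathbf x$. For each $\mathbf u$, we store the least total demand of the jobs chosen so far in this step. At the end, we keep the vectors whose demand is within the capacity.

*General instances.* For $d=0,\dots,\lambda$, go through the chains with $u_\ell=d$ one by one. Such a chain may wait if $\mu_\ell(d)=1$, leaving $u_\ell$ unchanged. It may advance, setting $u_\ell:=d-1$, if all predecessors of the job it would process are complete in $\mathbf u$. Here $\mathbf u$ is read as a state at time $t$.

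Each chain is treated exactly once. The pieces processed so far in this step have nominal time at least $t-d$, whereas the pieces of the predecessors have smaller nominal times. So the test is equivalent to (S2). At the end, $\mathbf y=\mathbf u+\mathbf 1$. All vectors lie in $\{-1,\dots,\lambda\}^w$, which gives base $\lambda+2$.

*$\lambda$-graded instances.* Call a chain with $x_\ell=d$ *blocked* if it contains a job $j$ with $\sigma_j=t-d$ that has an incomplete immediate predecessor. Since $\mathbf x$ is closed, (S2) says exactly that all blocked chains wait.

Let $i$ be an immediate predecessor of a job $j$ with $\sigma_j=t-d$, and let $i$ lie on chain $\ell'$. If the slack is at least $\lambda$, the last piece of $i$ has nominal time below $t-\lambda$, so $i$ is complete. If the slack is zero, that piece has nominal time $t-d-1$, so $i$ is incomplete exactly when $x_{\ell'}>d$. Thus blocking depends only on the set $\{\ell'\mid x_{\ell'}>d\}$. In particular, a blocked chain has $d<\lambda$ and may wait.

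Now take $d=\lambda,\dots,0$. Waiting sets $u_\ell:=d+1$, and advancing leaves $u_\ell$ unchanged. When the treatment of $d$ begins, we have $u_{\ell'}>d$ if and only if $x_{\ell'}>d$, and all other coordinates are unchanged. So $\mathbf u$ determines the blocked chains with $u_\ell=d$. Let all of them wait in a single stage. Then treat the remaining chains with $u_\ell=d$ one by one, letting each advance or, if $\mu_\ell(d)=1$, wait. At the end, $\mathbf y=\mathbf u$. All vectors lie in $D^w$, which gives base $\lambda+1$. ∎

### 3.4 Equivalence with pw-SETH

Finally, we determine the growth of the base in terms of $\kappa$, without any hypothesis. The upper bound uses the known translation of small-space verification into formulas of small pathwidth; compare Iwata and Yoshida [9].

**Theorem 3.8.** For all $\lambda\ge1$,
$$(\lambda+1)^\kappa\le\mathrm{base}(\lambda)\le(4\lambda+4)^\kappa.$$
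Consequently, $\mathrm{base}(\lambda)=\lambda+o(\lambda)$ if and only if pw-SETH holds.

*Proof.* The lower bound is Theorem 2.2. For the upper bound, fix $C\in[C_0,C_0+\lambda]$. We verify a run of $C$ steps by a straight-line program on Boolean registers. An instruction guesses a bit, overwrites a register by a function of at most two registers, or requires a register to be true.

The program stores the state in $w\lceil\log(\lambda+1)\rceil$ registers. At each relevant time before $C$, it guesses $w$ bits that say which chains wait. Each of the following depends on the constantly many bits of one chain, by a truth table computable in polynomial time:

- whether the chain may wait;
- whether a given job on it runs, and whether it is complete;
- its coordinate at the next relevant time.

The program checks that all waiting is permitted, and checks (S2) for one pair of jobs at a time. For (S1), it adds the demands one binary digit at a time with an $O(\log n)$-bit carry, comparing with the capacity as it goes. It then updates the state. At time $C$, it requires all jobs to be complete. The program has polynomial length and uses $S\le w\log(4\lambda+4)+O(\log n)$ registers.

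Introduce a variable for each value written, and express each instruction by clauses of length at most three. For each instruction, form a bag from the values currently held and the value being written. These bags are a path decomposition of width at most $S$.

For every $\gamma>\kappa$, we can therefore decide the formula in $(4\lambda+4)^{\gamma w}\mathrm{poly}(n)$ time. Fixing its variables one by one recovers a run. Trying all $\lambda+1$ values of $C$ proves the upper bound.

If $\kappa=1$, the lower bound and Theorem 3.2(2) give $\mathrm{base}(\lambda)=\lambda+o(\lambda)$. If $\kappa<1$, the upper bound gives $\mathrm{base}(\lambda)=o(\lambda)$. ∎

## 4 Conclusion

The base $4\lambda+2$ of van Bevern et al. can be lowered asymptotically by a factor of four, and by more exactly if pw-SETH fails. Under the CNF hypothesis, the optimal bases for lags 1 and 2 are 3 and 4.

Two gaps remain. For RCPSP, we do not know whether $\lambda+2$ is achievable when $\lambda\ge3$; for $\lambda=3$, our bounds are 5 and 6. For identical machines and $\lambda\ge2$, our bounds are $\lambda+1$ and $\lambda+2$. By Theorem 3.2(3), a better lower bound there would need precedence constraints with slack strictly between $0$ and $\lambda$.
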